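\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lyp}{\mathcal{E}}
\newcommand{\pro}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[A short proof of the optimality of Nesterov's method]{A short proof of the optimality of Nesterov's method\\ among variable step-size linear two-step methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nesterov's accelerated gradient method for $L$-smooth convex functions (NAG-c) is a variable step-size linear multistep method (VLM) for the gradient flow.
A theorem of Nozawa, Sato, and Matsuo states that, in a natural class of two-step VLMs, NAG-c has the smallest leading constant in the convergence bound given by their Lyapunov function.
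We give a short proof of this theorem.
One of the Lyapunov conditions bounds the damping parameter from below, and completing a square in another then yields the sharp constant.
The argument needs no ansatz for the coefficients and no auxiliary minimization problem.
It also shows that the bound of NAG-c is the best in the class at every iteration, and that no other coefficient sequence attains the same leading constant.
\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\R^N\to\R$ be a convex function with an $L$-Lipschitz gradient and a minimizer $x^*$.
We are concerned with methods that minimize $f$ by discretizing the gradient flow
\begin{equation}\label{eq:gf}
  \dot x(t)=-\nabla f(x(t)).
\end{equation}
Nesterov's accelerated gradient method for convex functions (NAG-c)~\cite{N83}, with gradient step $1/L$, is equivalent to the recurrence
\begin{equation}\label{eq:nag}
  x_{n+2}-\frac{2n+3}{n+3}x_{n+1}+\frac{n}{n+3}x_n
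  =-\frac1L\left(\frac{2n+3}{n+3}\nabla f(x_{n+1})-\frac{n}{n+3}\nabla f(x_n)\right).
\end{equation}
Su et al.~\cite{SBC16} explained its $\mathrm{O}(1/n^2)$ rate through a second-order differential equation, while Scieur et al.~\cite{SRBd17} viewed accelerated methods as linear multistep methods for \eqref{eq:gf} itself.
Nozawa et al.~\cite{NSM24} identified \eqref{eq:nag} as a variable step-size linear multistep method (VLM) whose step sizes grow linearly.
They then introduced a class of two-step VLMs with a common Lyapunov function, and showed that NAG-c minimizes the leading constant of the resulting bound \cite[Theorem~4.1]{NSM24}.
That theorem is the subject of this paper.

The proof in \cite{NSM24}, which is the only one we know, expands the Lyapunov conditions in terms of a rescaled coefficient $\bar c_n$.
It supposes that $\bar c_n=\Theta(n^p)$, examines three cases for $p$, and then specializes to $\bar c_n=\phi n+\psi$.
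A second expansion leads to a constrained minimization problem in three variables, whose solution is NAG-c.

Related studies answer different questions.
Shi et al.~\cite{SDJS22} and Fu and Tan~\cite{FT26} gave sufficient conditions for acceleration in similar families, and Liu~\cite{L25} gave a concise convergence proof for Nesterov's scheme.
The theorem also differs from minimax optimality among all first-order methods, where the method of Kim and Fessler~\cite{KF16} halves Nesterov's bound (see \cite{GJP26} for uniqueness in that setting).

Our contributions are the following.
(i) We replace the expansions, the case analysis, and the minimization problem with two scalar inequalities, \eqref{eq:growth} and \eqref{eq:square}.
They give optimality at every iteration, without any stability assumption on the competing methods.
(ii) We settle the case of equality for arbitrary coefficient sequences, including those for which $\bar c_n$ is not affine.
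(iii) To keep the paper self-contained, we give brief proofs that NAG-c belongs to the class (Section~\ref{sec:nag}) and that the Lyapunov conditions imply the convergence bound (Section~\ref{subsec:rate}).
The class and the Lyapunov function are those of \cite{NSM24}, but we use no result of that paper.

\section{Two-step VLMs}\label{sec:vlm}

Given step sizes $h_n>0$, an explicit two-step VLM for \eqref{eq:gf} has the form
\begin{equation}\label{eq:vlm}
  x_{n+2}+a_nx_{n+1}+b_nx_n=-h_{n+1}\bigl(c_n\nabla f(x_{n+1})-d_n\nabla f(x_n)\bigr)\qquad(n\ge0)
\end{equation}
(cf.~\cite[Section~III.5]{HNW}).
We state the three standard requirements in the form in which they are imposed in \cite[Section~4.1]{NSM24}.

\subsection{Stability}

\begin{definition}\label{def:zero}
The method \eqref{eq:vlm} is \emph{zero-stable} if
\[
  \prod_{i=n}^{n+l}b_i\qquad\text{and}\qquad\sum_{j=n}^{n+l}\prod_{i=n}^{j-1}(-b_i)
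\]
are bounded uniformly in $n,l\ge0$.
\end{definition}

Remark~\ref{rem:zero} compares this condition with the definition by companion matrices.
The next notion concerns the test equation $\dot x=\lambda x$.

\begin{definition}
Let $h_{n+1}-h_n$ be a positive constant.
The method \eqref{eq:vlm} is \emph{absolutely stable} if $a_n$, $b_n$, $h_{n+1}c_n$, and $h_{n+1}d_n$ converge and, for each $\lambda\in[-L,0)$, the limit of the polynomials
\begin{equation}\label{eq:char}
  z^2+(a_n-\lambda h_{n+1}c_n)z+(b_n+\lambda h_{n+1}d_n)
\end{equation}
has both roots in the open unit disk.
\end{definition}

\subsection{Consistency}

Exactness for polynomials of degree at most one amounts to two linear relations.

\begin{definition}
The method \eqref{eq:vlm} is \emph{consistent of order $1$} if
\begin{equation}\label{eq:cons}
  a_n=-1-b_n,\qquad h_{n+1}(c_n-d_n)=h_{n+1}-b_nh_n.
\end{equation}
\end{definition}

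\section{NAG-c as a VLM}\label{sec:nag}

Following \cite{NSM24}, we write $w=h_{n+1}/h_n$ and take
\begin{equation}\label{eq:nagcoef}
  b_n=4-3w,\quad a_n=-1-b_n,\quad
  c_n=4\Bigl(1-\frac1w\Bigr)(1+b_n),\quad d_n=4\Bigl(1-\frac1w\Bigr)b_n.
\end{equation}

\begin{proposition}\label{prop:nag}
The method \eqref{eq:nagcoef} is consistent of order $1$ on every grid.
For $h_n=(n+3)/(4L)$, it coincides with NAG-c, and it is zero-stable and absolutely stable.
\end{proposition}

\begin{proof}
Consistency follows from $c_n-d_n=4-4/w=1-b_n/w$.
On the stated grid,
\begin{equation}\label{eq:naggrid}
  b_n=\frac{n}{n+3},\qquad h_{n+1}c_n=\frac{2n+3}{L(n+3)},\qquad h_{n+1}d_n=\frac{n}{L(n+3)},
\end{equation}
which gives \eqref{eq:nag}.
Since $0\le b_n<1$, the products in Definition~\ref{def:zero} lie in $[0,1]$.
So do the sums, because they start with $1$ and alternate with terms of nonincreasing modulus.
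Finally, the limit of \eqref{eq:char} is $z^2-2qz+q$ with $q=1+\lambda/L\in[0,1)$.
Its roots $q\pm\mathrm{i}\sqrt{q-q^2}$ have modulus $\sqrt q<1$.
\end{proof}

\section{Optimality of NAG-c among two-step VLMs}\label{sec:opt}

From now on we work in the setting of \cite[Theorem~4.1]{NSM24}, where the sequence called $\xi_n$ equals $n$:
\begin{equation}\label{eq:class}
  h_n=a(n+1+r),\qquad b_n=\frac{n}{n+1+r},\qquad d_0=0,\qquad x_1=x_0.
\end{equation}
Here $a>0$ and $r>-1$, so that the step sizes are positive.
We put
\[
  u_n=h_{n+1}(n+1+r)d_n,\qquad
  A_{n+1}=h_{n+1}(n+1+r)c_n-u_{n+1},\qquad
  B_n=nA_{n+1}.
\]
For a consistent method, \eqref{eq:cons} gives $h_{n+1}(c_n-d_n)=a(r+2)$, and hence
\begin{equation}\label{eq:A}
  A_{n+1}=a(r+2)(n+1+r)+u_n-u_{n+1}.
\end{equation}

\subsection{The Lyapunov bound}\label{subsec:rate}

In this notation, the four conditions of \cite[Lemma~4.1]{NSM24} are
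\begin{gather}
  0\le B_n\le B_{n+1}\le B_n+rA_{n+1},\label{eq:C1}\\
  \frac{A_{n+1}}2-\frac{r}{2L}-u_n+\frac{Lu_n^2}{2n}\le0.\label{eq:C2}
\end{gather}
They are required for all $n\ge0$.
At $n=0$ we have $u_0=0$, and the last term of \eqref{eq:C2} is read as zero, as in the verification for NAG-c in \cite[Section~4.2]{NSM24}.

The following lemma explains why $r^2/B_n$ is the quantity to minimize.
Its proof is a shorter arrangement of the argument in \cite{NSM24}.
It uses the standard inequality \cite[Theorem~2.1.5]{N04}
\begin{equation}\label{eq:interp}
  f(x)-f(y)\le\pro{\nabla f(x)}{x-y}-\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad(x,y\in\R^N).
\end{equation}

\begin{lemma}\label{lem:rate}
If $r>0$ and \eqref{eq:cons}, \eqref{eq:C1}, and \eqref{eq:C2} hold for all $n\ge0$, then
\[
  B_n\bigl(f(x_n)-f(x^*)\bigr)\le\frac{r^2}2\|x_1-x^*\|^2\qquad(n\ge0).
\]
\end{lemma}

\begin{proof}
Set $e_n=f(x_n)-f(x^*)\ge0$ and
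\[
  z_n=n(x_{n+1}-x_n)+u_n\nabla f(x_n)+r(x_{n+1}-x^*),\qquad
  \lyp(n)=B_ne_n+\tfrac12\|z_n\|^2.
\]
Fix $n$, and write $g=\nabla f(x_{n+1})$ and $\delta=g-\nabla f(x_n)$.
Multiplying \eqref{eq:vlm} by $n+1+r$ gives $z_{n+1}=z_n-A_{n+1}g$.
We add \eqref{eq:interp} for the pairs $(x_{n+1},x_n)$ and $(x_{n+1},x^*)$, with weights $n$ and $r$:
\begin{align*}
  (n+r)e_{n+1}-ne_n
  &\le\pro{g}{z_n}-\Bigl(u_n+\frac r{2L}\Bigr)\|g\|^2+\Bigl[u_n\pro{g}{\delta}-\frac n{2L}\|\delta\|^2\Bigr]\\
  &\le\pro{g}{z_n}-\frac{A_{n+1}}2\|g\|^2.
\end{align*}
The second step uses \eqref{eq:C2}, since the bracket is at most $Lu_n^2\|g\|^2/(2n)$ for $n\ge1$ and vanishes for $n=0$.
Now multiply by $A_{n+1}$, which is nonnegative by \eqref{eq:C1}.
The right-hand side becomes $\frac12\|z_n\|^2-\frac12\|z_{n+1}\|^2$, and by \eqref{eq:C1} the left-hand side is at least $B_{n+1}e_{n+1}-B_ne_n$.
Thus $\lyp$ is nonincreasing, and $B_ne_n\le\lyp(0)=\frac{r^2}2\|x_1-x^*\|^2$.
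\end{proof}

\subsection{The optimality theorem}\label{subsec:opt}

We call a method \eqref{eq:vlm}, \eqref{eq:class} \emph{admissible} if it is consistent of order $1$ and the Lyapunov conditions ensure the rate $\mathrm{O}(1/n^2)$.
As in \cite[Section~4.3]{NSM24}, the latter means that \eqref{eq:C1} and \eqref{eq:C2} hold and $\liminf_{n\to\infty}B_n/n^2>0$.
The coefficient of $1/n^2$ in $r^2/B_n$ is
\[
  \kappa=\limsup_{n\to\infty}\frac{n^2r^2}{B_n};
\]
we use the upper limit so that no regularity of the coefficients has to be assumed.

\begin{theorem}[cf.~{\cite[Theorem~4.1]{NSM24}}]\label{thm:main}
Among the admissible methods that are zero-stable and absolutely stable, NAG-c is the unique minimizer of $\kappa$.
More precisely, the following hold.
\begin{itemize}
  \item[(i)] NAG-c, with $r=2$ and $a=1/(4L)$, is admissible, zero-stable, and absolutely stable.
  It has $r^2/B_n=4L/(n(n+2))$, and so $\kappa=4L$.
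  \item[(ii)] Every admissible method has $r\ge2$ and $r^2/B_n\ge4L/(n(n+2))$ for all $n\ge1$.
  In particular, $\kappa\ge4L$.
  \item[(iii)] An admissible method with $\kappa=4L$ has $r=2$, $a=1/(4L)$, and the coefficients \eqref{eq:naggrid} for all $n\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $v_n=Lu_n-n$.
After multiplying by $2L$ and completing the square, \eqref{eq:C2} becomes
\begin{equation}\label{eq:square}
  LA_{n+1}+\frac{v_n^2}{n}\le n+r,
\end{equation}
where $v_0=0$ and the quotient is absent for $n=0$.

(i) Consistency and stability were shown in Proposition~\ref{prop:nag}.
From \eqref{eq:naggrid} we get $v_n=0$, $LA_{n+1}=n+2$, and $LB_n=n(n+2)$.
Thus \eqref{eq:square} is an equality, and \eqref{eq:C1} follows from $0\le 2n+3\le2(n+2)$.

(ii) For $n\ge1$, condition \eqref{eq:C1} gives
\begin{equation}\label{eq:growth}
  0\le B_{n+1}\le\Bigl(1+\frac rn\Bigr)B_n\le \mathrm{e}^{r/n}B_n.
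\end{equation}
Hence $B_n=\mathrm{O}(n^r)$, and a vanishing $B_n$ with $n\ge1$ would force all later terms to vanish.
Since $B_n$ grows at least quadratically, we have $r\ge2$ and $B_n>0$ for $n\ge1$.
By \eqref{eq:square},
\begin{equation}\label{eq:bound}
  \frac{LB_n}{r^2}\le\frac{n^2}{r^2}+\frac nr\le\frac{n(n+2)}4.
\end{equation}

(iii) Let $\kappa=4L$.
The first inequality in \eqref{eq:bound} gives $\liminf_{n\to\infty}n^2r^2/B_n\ge r^2L$.
Therefore $r=2$ and $LA_{n+1}/n=LB_n/n^2\to1$.
Then \eqref{eq:square} shows that $v_n/n\to0$.
The consistency relation \eqref{eq:A} now reads
\[
  LA_{n+1}=4La(n+3)-1+v_n-v_{n+1}.
\]
Dividing by $n$ and letting $n\to\infty$ yields $4La=1$.
Thus $LA_{n+1}=n+2+v_n-v_{n+1}$, and \eqref{eq:square} reduces to
\[
  v_1\ge v_0=0,\qquad v_{n+1}\ge v_n+\frac{v_n^2}n\quad(n\ge1).
\]
In particular, $v_n$ is nonnegative and nondecreasing.
If $v_m>0$ for some $m$, then
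\[
  \frac1{v_n}-\frac1{v_{n+1}}\ge\frac1{n+v_n}\qquad(n\ge m).
\]
The left-hand sides sum to at most $1/v_m$, whereas the sum of the right-hand sides diverges because $v_n/n\to0$.
This contradiction shows that $v_n=0$, that is, $u_n=n/L$, for all $n$.
This is the value of $d_n$ in \eqref{eq:naggrid}, and \eqref{eq:cons} then determines $a_n$ and $c_n$.
\end{proof}

\begin{remark}
The parameters found in \cite{NSM24} can be read off before the telescoping step.
With $r=2$, $4La=1$, and $\bar c_n=(n+3)(n+4)c_n$, we have $4v_n=\bar c_n-8n-12$.
Under the ansatz $\bar c_n=\phi n+\psi$, the facts $v_n/n\to0$ and $v_0=0$ already give $\phi=8$ and $\psi=12$.
The telescoping step serves only to exclude sequences that are not affine, and (ii) and (iii) use \eqref{eq:C2} at $n=0$ only for that purpose.
\end{remark}

\begin{remark}
The individual devices are classical.
The bound $r\ge2$, which also appears in \cite{NSM24}, corresponds to the critical damping $3/t$ of Su et al.~\cite{SBC16}.
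The square in \eqref{eq:square} expresses $2t-Lt^2\le1/L$ for $t=u_n/n$, which is the inequality that selects the step $1/L$ in gradient descent.
Telescoping reciprocals is borrowed from the usual proof of the $\mathrm{O}(1/n)$ rate of that method (cf.~\cite[Section~2.1.5]{N04}).
\end{remark}

\begin{remark}\label{rem:zero}
In \cite{NSM24}, the condition in Definition~\ref{def:zero} is presented as equivalent to a uniform bound on all products of consecutive companion matrices \cite[Definition~2.2]{NSM24}.
The two are not equivalent, because for $\nabla f=0$ the differences $x_{n+1}-x_n$ are multiplied at each step by $b_n$ rather than $-b_n$.
Indeed, since $b_n\to1$ in \eqref{eq:class}, the scalar solution started from $(x_m,x_{m+1})=(0,1)$ satisfies $x_{m+l}\to l$ as $m\to\infty$, for each fixed $l$.
The uniform matrix bound therefore fails for every consistent method of the form \eqref{eq:class}, including NAG-c, and would leave the class empty.
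For this reason we use the explicit condition of \cite[Section~4.1]{NSM24}.

Parts (ii) and (iii) use no stability and do not depend on this choice.
Part (i) also holds if zero-stability is taken to mean that each solution for $\nabla f=0$, from any starting index, is bounded.
For NAG-c, such a solution keeps $n(n+1)(n+2)(x_{n+1}-x_n)$ constant, so its differences are summable.
\end{remark}

\section{Conclusions}

The optimality of NAG-c in the class of \cite{NSM24} rests on two consequences of the Lyapunov conditions: $B_n=\mathrm{O}(n^r)$ and $LB_n\le n(n+r)$.
The first forces $r\ge2$, and the second then gives the sharp bound at each iteration.
Neither uses stability or the second relation in \eqref{eq:cons}, which enters only to identify the minimizer.
Consequently, relaxing those requirements cannot lower the constant $4L$.
A better guarantee for methods of the form \eqref{eq:vlm}, \eqref{eq:class} would have to come from conditions other than \eqref{eq:C1} and \eqref{eq:C2}.

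\end{document}
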